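# A SHORT CONVERGENCE PROOF FOR THE BARRIER-GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the convergence theorem of Tran-Dinh, Li and Cevher for the gradient method with *barrier smoothing*. The decrease in one step follows from a tangent-line inequality, and the rate follows by summing the equation that defines the step size. The proof needs neither a Lipschitz-like estimate for the gradient nor a nonlinear recursion for the objective gap. It also lowers the constant in the rate from $4$ to $9/8$, and gives the constant $3/2$ from *any* starting point.

***Index Terms***— Barrier smoothing, self-concordance, analytic step size, convergence rate.

## 1. INTRODUCTION

We study the nonsmooth convex problem

$$\min_{\mathbf x\in\mathbb R^n}\Big\{\max_{\mathbf y\in\mathcal Y}\{\langle\mathbf A\mathbf x,\mathbf y\rangle-G(\mathbf y)\}+\langle\mathbf c,\mathbf x\rangle\Big\},\tag{1}$$

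whose data are a matrix $\mathbf A\in\mathbb R^{m\times n}$, a vector $\mathbf c$, a closed convex set $\mathcal Y\subset\mathbb R^m$ and a convex, possibly nonsmooth, function $G$.

Nesterov [1] smooths such objectives by subtracting a strongly convex function inside the maximum. A self-concordant barrier can serve the same purpose [2, 3, 4, 5].

**Definition 1.1** (see [6, 7]). *A convex $C^3$ function $b$ on $\operatorname{int}(\mathcal Y)$ is a $\nu$-self-concordant barrier for $\mathcal Y$ if it tends to $+\infty$ at the boundary and each restriction $\varphi(t):=b(\mathbf y+t\mathbf h)$ satisfies $|\varphi'''|\le2(\varphi'')^{3/2}$ and $(\varphi')^2\le\nu\varphi''$.*

For such a barrier and $\sigma>0$, the smoothed objective is

$$f_\sigma(\mathbf x):=\max_{\mathbf y\in\operatorname{int}(\mathcal Y)}\Phi(\mathbf x,\mathbf y),\qquad \Phi(\mathbf x,\mathbf y):=\langle\mathbf A^T\mathbf y+\mathbf c,\mathbf x\rangle-G(\mathbf y)-\sigma b(\mathbf y).\tag{2}$$

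Let $\mathbf y_\sigma^*(\mathbf x)$ be the maximizer in (2), let $\mathbf y_c^*$ minimize $b$, and let $\mathbf x_\sigma^*$ minimize $f_\sigma$, with value $f_\sigma^*$. Put

$$\mathbf g(\mathbf x):=\mathbf A^T\mathbf y_\sigma^*(\mathbf x)+\mathbf c,\qquad c_A(\mathbf x):=\|\mathbf A^T\nabla^2b(\mathbf y_\sigma^*(\mathbf x))^{-1}\mathbf A\|_2^{1/2},\tag{3}$$

$$\bar c_A:=(\nu+2\sqrt\nu)\,\|\mathbf A^T\nabla^2b(\mathbf y_c^*)^{-1}\mathbf A\|_2^{1/2}.\tag{4}$$

As in [5], we take these objects and the step size below to be well defined: the three optimizers exist, $\nabla^2b\succ0$, and $\mathbf A\ne0$. The vector $\mathbf g(\mathbf x)$ equals $\nabla f_\sigma(\mathbf x)$, but we use only its formula.

The barrier-gradient method moves along $-\mathbf g$ with step size $\sigma/(c_A(c_A+\|\mathbf g\|_2))$. For its iterates $\mathbf x^k$, write

$$\Delta_k:=f_\sigma(\mathbf x^k)-f_\sigma^*,\qquad e_k:=\|\mathbf x^k-\mathbf x_\sigma^*\|_2,$$

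and let $\omega(t):=t-\ln(1+t)$. Tran-Dinh, Li and Cevher [5, Theorem 2.1] prove two statements. First, an iterate with $\Delta_k\le\bar c_Ae_k$ is reached within $\lfloor\Delta_0/(\sigma\omega(1))\rfloor+1$ steps. Second,

$$\Delta_0\le\bar c_Ae_0\quad\Longrightarrow\quad\Delta_k\le\frac{4\bar c_A^2e_0^2}{\sigma k}\quad\text{for all }k\ge1.\tag{5}$$

Their argument, like the earlier one of Tran Dinh, Necoara and Diehl [4], first establishes local smoothness of $f_\sigma$ and then solves a recursion for $\Delta_k$.

**Our contributions:** We prove both statements from Definition 1.1 without either of these stages. The descent estimate of [4, 5] is read directly from (2). The rate then comes from bounding the step-size equation by two telescoping differences. The resulting bound is stronger than (5) and places no condition on $\mathbf x^0$.

**Paper organization:** Section 2 contains the complete proof. Section 3 compares it with earlier analyses and identifies the borrowed ingredients.

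## 2. OPTIMIZATION FRAMEWORK

The argument consists of Lemma 2.1, Lemma 2.3 and one summation. Lemma 2.2 is classical, and the theorem uses it only to show that $\bar c_A$ is an admissible constant.

### 2.1. Two consequences of self-concordance

Let $\|\mathbf h\|_{\mathbf y}:=\langle\nabla^2b(\mathbf y)\mathbf h,\mathbf h\rangle^{1/2}$. Suppose that $\|\mathbf h\|_{\mathbf y}=1$ and $\varphi(t)=b(\mathbf y+t\mathbf h)$. By Definition 1.1, the function $(\varphi'')^{-1/2}$ is $1$-Lipschitz, and it equals $1$ at $0$. Hence, for $t\ge0$ in the domain of $\varphi$,

$$1-t\le\varphi''(t)^{-1/2}\le1+t.\tag{6}$$

**Lemma 2.1.** *Let $\mathbf y:=\mathbf y_\sigma^*(\mathbf x)$. Then every $\mathbf z\in\operatorname{int}(\mathcal Y)$ satisfies*

$$\Phi(\mathbf x,\mathbf z)\le f_\sigma(\mathbf x)-\sigma\omega(\|\mathbf z-\mathbf y\|_{\mathbf y}).\tag{7}$$

*Proof.* By (6), $\varphi''(t)\ge(1+t)^{-2}=\omega''(t)$. Integrating twice along the segment from $\mathbf y$ to $\mathbf z$ gives

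$$b(\mathbf z)\ge b(\mathbf y)+\langle\nabla b(\mathbf y),\mathbf z-\mathbf y\rangle+\omega(\|\mathbf z-\mathbf y\|_{\mathbf y}).$$

The optimality condition $\mathbf A\mathbf x-\sigma\nabla b(\mathbf y)\in\partial G(\mathbf y)$ gives

$$G(\mathbf z)\ge G(\mathbf y)+\langle\mathbf A\mathbf x-\sigma\nabla b(\mathbf y),\mathbf z-\mathbf y\rangle.$$

Adding $\sigma$ times the first inequality to the second yields (7). □

The next fact comes from [6, Section 4.2], which [5] cites for the bound on $c_A$. We include the standard proof for completeness.

**Lemma 2.2.** *Let $\theta:=\nu+2\sqrt\nu$. Then $\|\mathbf z-\mathbf y_c^*\|_{\mathbf y_c^*}\le\theta$ for all $\mathbf z\in\operatorname{int}(\mathcal Y)$, and $c_A(\mathbf x)\le\bar c_A$ for all $\mathbf x$.*

*Proof.* Take $\mathbf y=\mathbf y_c^*$ and write $\mathbf z=\mathbf y+T\mathbf h$ with $\|\mathbf h\|_{\mathbf y}=1$. We may assume $T>\sqrt\nu$. Since $\varphi'(0)=0$, (6) gives $\varphi'(t)\ge t/(1+t)$. Definition 1.1 gives $(-1/\varphi')'\ge1/\nu$ for $t>0$. Integrating over $[\sqrt\nu,T]$, we find $(T-\sqrt\nu)/\nu\le1/\varphi'(\sqrt\nu)\le1+1/\sqrt\nu$, so $T\le\theta$.

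Now take any $\mathbf y\in\operatorname{int}(\mathcal Y)$ and $\|\mathbf h\|_{\mathbf y}=1$. By the left inequality in (6), $\varphi$ cannot blow up before $t=1$. Thus $\mathbf y\pm t\mathbf h\in\operatorname{int}(\mathcal Y)$ for $0\le t<1$. Applying the first claim to these two points and letting $t\to1$ gives $\|\mathbf h\|_{\mathbf y_c^*}\le\theta$. Hence $\nabla^2b(\mathbf y)^{-1}\preceq\theta^2\nabla^2b(\mathbf y_c^*)^{-1}$, which proves the second claim. □

### 2.2. The analytic step and its convergence

We bound the objective after one step by bounding each value under the maximum in (2).

**Lemma 2.3.** *Let $\mathbf g:=\mathbf g(\mathbf x)$, $r:=\|\mathbf g\|_2$, $\kappa\ge c_A(\mathbf x)$ and $\alpha:=\sigma/(\kappa(\kappa+r))$. Then*

$$f_\sigma(\mathbf x)-f_\sigma(\mathbf x-\alpha\mathbf g)\ \ge\ \sigma\omega(r/\kappa)\ \ge\ \tfrac12\alpha r^2.\tag{8}$$

*Proof.* Put $\rho:=r/\kappa$, so that $\alpha\kappa r=\sigma\rho/(1+\rho)=\sigma\omega'(\rho)$. Let $\mathbf y:=\mathbf y_\sigma^*(\mathbf x)$, $\mathbf z\in\operatorname{int}(\mathcal Y)$ and $t:=\|\mathbf z-\mathbf y\|_{\mathbf y}$. The Cauchy–Schwarz inequality and (3) give $|\langle\mathbf A\mathbf g,\mathbf z-\mathbf y\rangle|\le\kappa rt$. By (7),

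$$\begin{aligned}
\Phi(\mathbf x-\alpha\mathbf g,\mathbf z)&=\Phi(\mathbf x,\mathbf z)-\alpha r^2-\alpha\langle\mathbf A\mathbf g,\mathbf z-\mathbf y\rangle\\
&\le f_\sigma(\mathbf x)-\sigma\big[\omega(t)-\omega'(\rho)(t-\rho)\big]\\
&\le f_\sigma(\mathbf x)-\sigma\omega(\rho),
\end{aligned}$$

because the convex function $\omega$ lies above its tangent at $\rho$. Maximizing over $\mathbf z$ proves the first inequality. For the second, $\sigma\omega(\rho)=\sigma\int_0^\rho\frac{s}{1+s}\,ds\ge\frac{\sigma\rho^2}{2(1+\rho)}=\frac12\alpha r^2$. □

The method of [5] repeats this step. We omit its stopping test, which only truncates the sequence.

**Algorithm 1** (*Barrier-gradient method* [5])

> Choose $\sigma>0$ and $\mathbf x^0$. For $k=0,1,\dots$:
>
> 1. Evaluate $\mathbf g^k:=\mathbf g(\mathbf x^k)$, $r_k:=\|\mathbf g^k\|_2$ and $\kappa_k:=c_A(\mathbf x^k)$.
> 2. Set $\alpha_k:=\sigma/(\kappa_k(\kappa_k+r_k))$ and $\mathbf x^{k+1}:=\mathbf x^k-\alpha_k\mathbf g^k$.

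**Theorem 2.1.** *Run Algorithm 1 from any $\mathbf x^0$, and let $\bar c$ be any upper bound on the $\kappa_k$, for instance $\bar c=\bar c_A$. Then $\Delta_k$ and $e_k$ are nonincreasing, and the following hold.*

*(a) The inequality $\Delta_k\le\bar c\,e_k$ fails for at most $\lfloor\Delta_0/(\sigma\omega(1))\rfloor$ indices $k$.*

*(b) For every $k\ge1$,*

$$\Delta_k\le\frac{\bar c^{\,2}e_0^2+\Delta_0^2/8}{\sigma k}.\tag{9}$$

*In particular, $\Delta_0\le\bar c\,e_0$ implies $\Delta_k\le9\bar c^{\,2}e_0^2/(8\sigma k)$.*

*Proof.* Lemma 2.3 and the inequality $f_\sigma^*\ge\Phi(\mathbf x_\sigma^*,\mathbf y_\sigma^*(\mathbf x^j))$ give, respectively,

$$\alpha_jr_j^2\le2(\Delta_j-\Delta_{j+1}),\qquad\Delta_j\le\langle\mathbf g^j,\mathbf x^j-\mathbf x_\sigma^*\rangle.\tag{10}$$

Therefore

$$e_j^2-e_{j+1}^2=2\alpha_j\langle\mathbf g^j,\mathbf x^j-\mathbf x_\sigma^*\rangle-\alpha_j^2r_j^2\ge2\alpha_j\Delta_{j+1},\tag{11}$$

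and both sequences are nonincreasing.

(a) By (10), $\Delta_j\le r_je_j$. So $\Delta_j>\bar c\,e_j$ forces $r_j>\bar c\ge\kappa_j$, and then (8) shows that step $j$ lowers $f_\sigma$ by at least $\sigma\omega(1)$. The total decrease is at most $\Delta_0$.

(b) The definition of $\alpha_j$ and the inequality $\kappa r\le\kappa^2+r^2/4$ give

$$\sigma=\alpha_j(\kappa_j^2+\kappa_jr_j)\le2\bar c^{\,2}\alpha_j+\tfrac14\alpha_jr_j^2.\tag{12}$$

For $j<k$, multiply (12) by $\Delta_k$. Since $\Delta_k\le\Delta_{j+1}$, (11) and (10) yield

$$\sigma\Delta_k\le\bar c^{\,2}(e_j^2-e_{j+1}^2)+\tfrac12\Delta_k(\Delta_j-\Delta_{j+1}).$$

Summing over $j=0,\dots,k-1$, we obtain

$$\sigma k\Delta_k\le\bar c^{\,2}e_0^2+\tfrac12\Delta_k(\Delta_0-\Delta_k)\le\bar c^{\,2}e_0^2+\tfrac18\Delta_0^2.\qquad\square$$

With $\bar c=\bar c_A$, part (a) provides an index $k\le\lfloor\Delta_0/(\sigma\omega(1))\rfloor$ with $\Delta_k\le\bar c_Ae_k\le\bar c_Ae_0$, and part (b) implies (5). This proves all of [5, Theorem 2.1].

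**Remark 2.1.** *The proof uses only $c_A(\mathbf x^k)\le\kappa_k\le\bar c$. It therefore also covers the worst-case step size of [5], where $\kappa_k=\bar c_A$, and the sharper problem-specific constants of [5, Remark 2.1].*

## 3. DIRECT SUMMATION VS. EARLIER ANALYSES

### 3.1. Comparison of the proofs

The closest earlier proofs are those of [5, Theorem 2.1] and [4, Lemmas 3–7]. Both rest on a cocoercivity-type inequality for $\nabla f_\sigma$ and on a local upper model of $f_\sigma$. These are quoted without proof in [5, Lemma 2.1], and a derivation appears in [4, Lemma 3]. Section 2 neither uses nor reproves them, as Table 1 shows.

**Table 1:** The steps of the two proofs

| Task | Proof in [5], with its lemmas | Section 2 |
|---|---|---|
| Regularity of $f_\sigma$ | Differentiability, cocoercivity, and a local bound on gradient differences | Not needed |
| Descent | Integrate that bound, optimize the resulting model, and check that the step lies in its range of validity | Tangent line of $\omega$ |
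| Distance to $\mathbf x_\sigma^*$ | Cocoercivity again | Follows from descent |
| Rate | Derive a nonlinear recursion, restrict to $\Delta_k\le\bar c_Ae_0$, and induct on $1/\Delta_k$ | Sum (12) |

Several ingredients are borrowed. The step size and the first inequality in (8) are due to [4, 5], and the counting in part (a) follows [5]. The barrier estimates of Section 2.1 are textbook material [6, 7]. The tangent argument is an instance of the familiar duality between strong convexity and smoothness, applied only at the point where it is needed. Estimate (11) is standard for gradient methods; see, e.g., [8]. What this paper adds is the direct derivation of (8) and its combination with (12).

Step sizes comparable to $1/(L_0+L_1\|\nabla f\|_2)$ have also been studied under generalized smoothness. The analyses in [9, Theorem 3.3], [10, Theorem 3.1] and [11, Section 8] show that the gradient norm is monotone, and then treat large and small gradients separately. Inequality (12) makes both steps unnecessary here. Global bounds involving both the initial distance and the initial gap are known in that setting [11, 12]. Those results use a fixed smoothness model, whereas $\kappa_k$ varies with the iterate, so they do not cover Algorithm 1 as stated.

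### 3.2. Comparison of the bounds

Under the hypothesis of (5), Theorem 2.1 replaces the constant $4$ by $9/8$. For the particular constant $\bar c_A$, that hypothesis can be dropped, because the gradient is bounded (compare [4, Lemma 5]).

**Corollary 3.1.** *For every $\mathbf x^0$ and $k\ge1$, Algorithm 1 satisfies*

$$\Delta_k\le\frac{3\bar c_A^2e_0^2}{2\sigma k}.$$

*Proof.* Lemma 2.3 at $\mathbf x_\sigma^*$ forces $\mathbf g(\mathbf x_\sigma^*)=0$. Hence $\mathbf g^0=\mathbf A^T\mathbf h$ with $\mathbf h:=\mathbf y_\sigma^*(\mathbf x^0)-\mathbf y_\sigma^*(\mathbf x_\sigma^*)$. Lemma 2.2 gives $\|\mathbf h\|_{\mathbf y_c^*}\le2\theta$, so $r_0\le2\bar c_A$ by (4). Thus $\Delta_0\le r_0e_0\le2\bar c_Ae_0$, and (9) gives the claim. □

## 4. CONCLUSIONS

The convergence of the barrier-gradient method follows from two readings of its step size. Written as $\alpha\kappa r=\sigma\omega'(r/\kappa)$, it gives descent through a tangent line. Written as $\sigma=\alpha\kappa^2+\alpha\kappa r$, it gives the rate through a telescoping sum. Together they recover the theorem of [5] with a smaller constant, and show that its rate holds from the first iteration for every starting point.
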